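# A Polynomial Splitting Algorithm for Variational Inequalities with Two Pseudo-monotone Operators, and an Exponential Lower Bound for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on bounded closed convex subsets of a Hilbert space, governed by a sum of Lipschitz operators each of which is pseudo-monotone on the whole space. Such a problem may have no Minty solution. For two summands, we give a deterministic splitting algorithm that finds a point with gap at most $\varepsilon$. After normalization of the data, its number of exact operator evaluations is polynomial in $1/\varepsilon$, with a large exponent, and independent of the dimension. For three summands, we prove that every deterministic algorithm needs $\exp(c\varepsilon^{-1/9})$ evaluations in the worst case, already in dimension $O(\varepsilon^{-1/3})$.

2020 *Mathematics Subject Classification.* 47J20, 65K15, 47H05, 68Q25.

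*Key words and phrases.* variational inequalities, pseudo-monotonicity, operator splitting, oracle complexity.

## 1. Introduction

Splitting methods solve a problem governed by a sum of operators by treating the summands separately. Their theory rests on the fact that sums of monotone operators are monotone. Pseudo-monotone operators lack this property, and we ask how much of the theory survives for them.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$. The variational inequality $\mathrm{VI}(T,C)$ is to

$$\text{find } x^*\in C \text{ such that } \langle T(x^*),v-x^*\rangle\ge 0,\quad\forall\, v\in C. \tag{1.1}$$

We measure the accuracy of $x\in C$ by $\operatorname{gap}(x):=\sup_{v\in C}\langle T(x),x-v\rangle$.

Tseng [15] introduced the forward-backward-forward method for sums of two monotone operators. For (1.1) it reads

$$y_n=P_C(x_n-\lambda T(x_n)),\qquad x_{n+1}=y_n+\lambda(T(x_n)-T(y_n)).$$

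Boţ, Csetnek and Vuong [2] proved its weak convergence for solvable problems in which $T$ is pseudo-monotone, Lipschitz and sequentially weak-to-weak continuous. Tongnoi [14] did the same for the version with extrapolation from the past,

$$y_n=P_C(x_n-\lambda T(y_{n-1})),\qquad x_{n+1}=y_n+\lambda(T(y_{n-1})-T(y_n)).$$

In both works, Tseng's second operator is restricted to be the normal cone of $C$. The proofs need a *Minty solution*, that is, a point $x^*\in C$ with $\langle T(v),v-x^*\rangle\ge0$ for all $v\in C$. The complexity bounds of Dang and Lan [6] and the polynomial-time algorithm of Anagnostides et al. [1] rely on the same property. Diakonikolas et al. [7] allow a small violation of it.

A second summand destroys this property. On the unit disc, take the pseudo-monotone operators

$$F_1(x)=(-x_2-2,\,x_1),\qquad F_2(x)=(2-\sin x_1,\,0),\qquad T=F_1+F_2 .$$

Since $\det(x,T(x))\ge\|x\|^2/2$, the only solution is the origin. It is not a Minty solution, because $\langle T(x),x\rangle=-x_1\sin x_1$. For general Lipschitz operators, the number of evaluations needed is exponential in the dimension [10].

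We determine how many pseudo-monotone summands can be handled at polynomial cost. Suppose that $C$ is bounded and that the summands are Lipschitz, pseudo-monotone on $\mathscr H$ and evaluated exactly.

1. For **two** summands, a deterministic algorithm reaches $\operatorname{gap}(x)\le\varepsilon$ with polynomially many evaluations, independently of the dimension (Theorem 3.1). It needs no assumption on the sum and no weak continuity.
2. For **three** summands, no deterministic algorithm has cost polynomial in $1/\varepsilon$ and the dimension (Theorem 3.2). This holds even if each summand is a positive function times a monotone operator, as is the test operator of [14, Example 4.1].

We are not aware of an earlier polynomial bound for sums of two pseudo-monotone operators. Our exponent is large, so the result classifies the problem and does not provide a practical method.

Several ingredients have earlier sources. The outer iteration resembles alternating projections [4]. The search along a family of Pareto-type points is in the spirit of Negishi [13]. The inner solver is a variant of Konnov's combined relaxation [12]. It uses Goldstein's local averages [9], generated by online gradient descent [16] as in [5]. The lower bound reduces from planar fixed point problems [3, 10] and uses the standard binary-tree factorization of the order relation.

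**Open Question.** For two summands in $\mathbb R^d$, is there an algorithm whose cost is polynomial in $d$ and $\log(1/\varepsilon)$?

## 2. Preliminaries

We write $P_K$ for the projection onto a closed convex set $K$, and $[z,u]$ for a segment. The distance between two tuples is the largest distance between corresponding components. All constants in $O(\cdot)$ are absolute.

**Definition 2.1.** An operator $F\colon\mathscr H\to\mathscr H$ is *pseudo-monotone* if, for all $u,v\in\mathscr H$,
$$\langle F(u),v-u\rangle\ge0\ \Longrightarrow\ \langle F(v),v-u\rangle\ge0 .$$

Monotone operators are pseudo-monotone, and multiplication by a positive function preserves pseudo-monotonicity. We use the following normalization.

**(N)** The set $C$ is nonempty, closed and convex, with diameter at most $1$. Each summand is pseudo-monotone and $1$-Lipschitz on $\mathscr H$, and has norm at most $1$ on $C$.

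If these three bounds are $D$, $L$ and $M$ instead, scaling gives (N) with $\varepsilon$ replaced by $\varepsilon/\max\{LD^2,MD\}$. An algorithm knows $C$ and learns about the summands only through exact evaluations. Its cost is the number of evaluations.

The next two lemmas are classical. In both, $F$ and $C$ satisfy (N), and $K\subseteq C$ is nonempty, closed and convex.

**Lemma 2.2.** *There is $x^*\in K$ with $\langle F(v),v-x^*\rangle\ge0$ for all $v\in K$.*

*Proof.* The sets $K_v=\{x\in K:\langle F(v),v-x\rangle\ge0\}$ are weakly compact. If $x$ is a convex combination of $v_1,\dots,v_m\in K$, then $\langle F(x),v_r-x\rangle\ge0$ for some $r$, so $x\in K_{v_r}$. By the KKM lemma of Fan [8], the sets $K_v$ have a common point. □

**Lemma 2.3.** *Let $x\in K$ and $0<s\le1$. If $\langle F(v),x-v\rangle\le s^2$ for all $v\in K$, then $\langle F(x),x-v\rangle\le2s$ for all $v\in K$.*

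*Proof.* Apply the hypothesis at $x+s(v-x)$, divide by $s$, and use Lipschitz continuity. □

The lower bound uses two published results.

**Theorem 2.4** ([10]; see also [3]). *There are constants $M_0,c_0>0$ such that the following holds for all small $\xi>0$. A deterministic algorithm that finds $s$ with $\|h(s)-s\|\le\xi$ for every $M_0$-Lipschitz map $h\colon[0,1]^2\to[0,1]^2$ needs at least $c_0/\xi$ evaluations of $h$ in the worst case.*

**Lemma 2.5** ([11]). *Given $N\ge2$ vectors of norm at most $1$ and $\xi\in(0,1)$, there is a linear map into a Euclidean space of dimension $O(\xi^{-2}\log N)$ that changes all their inner products by at most $\xi$.*

## 3. Main results

**Theorem 3.1.** *There is a deterministic algorithm with the following property. For every real Hilbert space, all $C,F_1,F_2$ satisfying* (N)*, and every $\varepsilon\in(0,1]$, it returns $x\in C$ such that*
$$\langle F_1(x)+F_2(x),x-v\rangle\le\varepsilon,\quad\forall\,v\in C .$$
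*It approximately solves $O(\varepsilon^{-20}\log(2/\varepsilon))$ auxiliary problems, each involving only one of the operators. In total it makes $O(\varepsilon^{-910})$ evaluations, all at points of $C$.*

**Theorem 3.2.** *There is $c>0$ such that, for all small $\varepsilon>0$, there is a polytope $C$ in a Euclidean space of dimension $O(\varepsilon^{-1/3})$ with the following property. A deterministic algorithm that finds a point of $C$ with gap at most $\varepsilon$ for $T=F_1+F_2+F_3$, whenever* (N) *holds, needs at least $\exp(c\varepsilon^{-1/9})$ evaluations in the worst case.*

*This remains true if $F_3$ is linear and strongly monotone, and each of $F_1,F_2$ is a positive function times the gradient of a convex function.*

We prove Theorem 3.1 here and Theorem 3.2 in Section 4.

*The idea of the proof.* We look for a point $x$ and a hyperplane through it such that $x$ solves the variational inequality of $F_1$ on one side and that of $F_2$ on the other. Then $x$ solves the variational inequality of $F_1+F_2$ on at least one side, and this side serves as a label. Two nearby configurations with different labels give a solution.

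To reach such a configuration we keep one point for each operator. In turn, each point is replaced by a solution for its operator on a ball centered at the other point, and the squared radius drops by about $\Delta$ each time. Pseudo-monotonicity keeps all steps of order $\sqrt\Delta$ (Lemma 3.9). The two points therefore approach each other with almost opposite normals. At every stage we use bisection to keep two nearby trajectories with different final labels.

Near a Minty solution of one summand, its normal cannot be computed reliably. To handle this, each operator also carries an approximate Minty solution $z$, and the ball is enlarged to the shadow that it casts from $z$.

Throughout this section,
$$\delta=(\varepsilon/100)^2\le10^{-4},\quad \Delta=\delta^5,\quad\omega=\delta^{11},\quad\theta=\delta^{24},\quad\kappa=\delta^{25},\quad\gamma=\delta^{74}.$$

### 3.1. One operator

Let $F$ be one of the summands. Put $p(u)=F(u)/\|F(u)\|$, with $p(u)=0$ if $F(u)=0$. Then $p$ is pseudo-monotone. The dual gap
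$$\varphi(y):=\sup_{v\in C}\langle F(v),y-v\rangle$$
is convex and $1$-Lipschitz. The algorithm never evaluates it.

A *sample* is a pair $(u,q)$ in which $u\in C$ and $q$ is a convex combination of finitely many vectors $p(u_r)$, with $u_r\in C$ and $\|u_r-u\|\le\gamma$. The sample is *flat* if $\langle q,u-v\rangle\le\kappa$ for all $v\in C$.

**Lemma 3.3.** *Let $K\subseteq C$ be nonempty, closed and convex. With $O(\gamma^{-6})$ evaluations one can compute a sample $(u,q)$ such that $u\in K$ and $\langle q,u-v\rangle\le\gamma$ for all $v\in K$.*

*Proof.* Let $m=\lceil4\gamma^{-2}\rceil$. Given $u\in K$, set $v_1=u$ and
$$u_r=u+\gamma(v_r-u),\qquad v_{r+1}=P_K\big(v_r-m^{-1/2}p(u_r)\big),\qquad q=\frac1m\sum_{r=1}^mp(u_r).$$
Telescoping $\|v_r-v\|^2$ gives
$$\frac1m\sum_r\langle p(u_r),v_r-v\rangle\le m^{-1/2}\le\gamma/2,\quad\forall\,v\in K.$$
If $(u,q)$ lacks the required property, it follows that $\frac1m\sum_r\langle p(u_r),u-v_r\rangle>\gamma/2$. For $x^*$ from Lemma 2.2, we then get
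$$\langle q,u-x^*\rangle\ge\frac1m\sum_r\langle p(u_r),u-u_r\rangle>\gamma^2/2 .$$
In this case replace $u$ by $P_K(u-\gamma^2q/2)$ and repeat. Each replacement lowers $\|u-x^*\|^2$ by at least $\gamma^4/4$, so there are at most $4\gamma^{-4}$ of them. □

**Lemma 3.4.** *Let $(u,q)$ be flat. For each $v\in C$ there is $v'\in\mathscr H$ with $\|v'-v\|\le2\kappa$ and $\langle p(v'),v'-u\rangle\ge-\gamma$. Moreover, $\varphi(u)\le\delta$.*

*Proof.* Some $r$ satisfies $\langle p(u_r),v-u_r\rangle\ge-\kappa-\gamma$. Put $v'=v+2\kappa p(u_r)$. Then $\langle p(u_r),v'-u_r\rangle\ge0$, also when $p(u_r)=0$. Hence $\langle p(v'),v'-u_r\rangle\ge0$, which gives the first claim. Since $\|F(v')\|\le2$,
$$\begin{aligned}\langle F(v),u-v\rangle&=\langle F(v'),u-v'\rangle+\langle F(v'),v'-v\rangle+\langle F(v)-F(v'),u-v\rangle\\&\le2\gamma+6\kappa\le\delta .\qquad\square\end{aligned}$$

**Definition 3.5.** A triple $(y,n,z)\in C\times\mathscr H\times C$ is a *contact* of $F$ if $\|n\|\le1$, $\langle n,z-y\rangle\le0$, and one of the following holds:

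(a) $y=z$;

(b) there is a sample $(u,q)$ with $y\in[z,u]$ such that $\langle q,v-u\rangle>2\gamma$ whenever $v\in C$ and $\langle n,v-y\rangle>\theta$.

A contact remains a contact if $z$ is replaced by a point of $[z,y]$.

**Lemma 3.6.** *Let $(y,n,z)$ and $(y',n',z')$ be contacts of $F$. Then:*

(i) $\min\{\langle n,y'-y\rangle,\langle n',y-y'\rangle\}\le\theta+\|z-z'\|$;

(ii) $\langle F(v),y-v\rangle\le\max\{\varphi(z),\gamma\}$ *whenever $v\in C$ and $\langle n,v-y\rangle>\theta$.*

*Proof.* (i) Suppose that both terms exceed the bound. Since $\langle n,z'-y\rangle\le\|z-z'\|$, we have $y'\ne z'$. So the second contact has a sample $(u',q')$, and $y'\in[z',u']$ forces $\langle n,u'-y\rangle>\theta$. Likewise, the first contact has a sample $(u,q)$ with $\langle n',u-y'\rangle>\theta$.

Therefore $\langle q,u'-u\rangle>2\gamma$ and $\langle q',u-u'\rangle>2\gamma$. For suitable sample points, this gives $\langle p(u_r),u'_s-u_r\rangle>0$ and $\langle p(u'_s),u_r-u'_s\rangle>0$, contrary to pseudo-monotonicity.

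(ii) The case $y=z$ is clear. Otherwise $\langle p(u_r),v-u_r\rangle>0$ for some $r$. Hence $\langle F(v),v-u_r\rangle\ge0$ and $\langle F(v),u-v\rangle\le\gamma$. Now use $y\in[z,u]$. □

The basic operation of the algorithm is the following.

**Move with input $(w,\rho,z)$**, where $w,z\in C$ and $\rho>0$. Apply Lemma 3.3, starting at $w$, to
$$K=\{u\in C:\operatorname{dist}(w,[z,u])^2\le\rho\}.$$
If $(u,q)$ is the resulting sample, the *output* is $y=P_{[z,u]}(w)$. The move is *singular* if $(u,q)$ is flat, and *regular* otherwise.

The set $K$ is closed and contains $w$. It is convex because it equals $C\cap\bigcup_{s\ge1}(z+s(\mathscr B-z))$, where $\mathscr B$ is the closed ball with center $w$ and radius $\sqrt\rho$.

Every output satisfies $\|w-y\|^2\le\rho$. If $\|w-z\|^2\le\rho$, then $K=C$ and the move is singular. By Lemma 3.4, the output of a singular move satisfies
$$\varphi(y)\le\max\{\varphi(z),\delta\}. \tag{3.1}$$

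**Lemma 3.7.** *For a regular move, put $n=w-y$. Then $\|n\|^2\ge\rho-\theta$, $\langle n,u-y\rangle=0$, and $(y,n,z)$ is a contact. Moreover, for all $v,v_0\in C$ with $a:=\langle n,v-u\rangle\ge\theta$,*
$$\langle q,v-u\rangle\ge\frac a2\langle q,u-v_0\rangle-\frac{4\gamma}{\theta}. \tag{3.2}$$

*Proof.* Since $z\notin\mathscr B$, we have $y=z+s(u-z)$ with $s\in(0,1]$. The projection property gives $\langle n,z-y\rangle\le0$ and $\langle n,u-y\rangle=0$. For any $d$, the point $y+sd$ lies on $[z,u+d]$. Hence
$$u+d\in C\ \text{ and }\ \|n-sd\|^2\le\rho\quad\Longrightarrow\quad\langle q,d\rangle\ge-\gamma. \tag{3.3}$$

Take $d=\frac a4\big(v-u+\frac a2(v_0-u)\big)$. Then $u+d\in C$ and $2\langle n,d\rangle\ge a^2/4\ge\|d\|^2$. Thus (3.3) applies and yields (3.2).

By regularity, we may choose $v_0$ with $\langle q,u-v_0\rangle>\kappa$. The right side of (3.2) is then at least $\theta\kappa/2-4\gamma/\theta>2\gamma$, so $(y,n,z)$ is a contact.

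Finally, if $\|n\|^2<\rho-\theta$, then (3.3) applies to $d=\frac\theta3(v_0-u)$. This gives $\theta\kappa/3<\gamma$, which is false. □

The next lemma says that moves are almost continuous, except near Minty solutions of $F$.

**Lemma 3.8.** *Consider moves with inputs $(w,\rho,z)$ and $(\hat w,\hat\rho,\hat z)$ at distance at most $\theta$, and with outputs $y$ and $\hat y$. Suppose that the first is regular.*

(i) *If the second is regular, then $\|y-\hat y\|\le\omega$.*

(ii) *If the second is singular, then $\varphi(y)\le\max\{\varphi(z),\delta\}+2\omega$.*

*Proof.* With $n=w-y$, we have $\|w-\hat y\|^2\le\hat\rho+2\theta\le\|n\|^2+4\theta$. Equivalently,
$$2\langle n,\hat y-y\rangle\ge\|\hat y-y\|^2-4\theta. \tag{3.4}$$
In case (i) the symmetric inequality holds too, and Lemma 3.6(i) gives $\|\hat y-y\|^2\le8\theta\le\omega^2$.

In case (ii), the claim follows from (3.1) if $\|\hat y-y\|\le\omega$. So assume the contrary, and let $(u,q)$ and $(\hat u,\hat q)$ be the two samples. By (3.4), $\langle n,\hat y-y\rangle\ge\omega^2/4$, whereas $\langle n,\hat z-y\rangle\le\theta$. Since $\hat y\in[\hat z,\hat u]$, we obtain
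$$\langle n,\hat u-u\rangle=\langle n,\hat u-y\rangle\ge\omega^2/4 .$$
It suffices to prove $\varphi(u)\le\delta$. Suppose instead that $\langle F(x),u-x\rangle>\delta$ for some $x\in C$.

We first show that
$$\langle p(u'),u'-x\rangle\ge\delta/8\quad\text{whenever }\|u'-u\|\le\delta/4. \tag{3.5}$$
Put $x'=x+\frac\delta8p(u')$. By (N),
$$\langle F(x'),u'-x'\rangle>\delta-\tfrac\delta4-\tfrac\delta8-\tfrac\delta4>0.$$
Pseudo-monotonicity gives both $p(u')\neq0$ and $\langle p(u'),u'-x'\rangle\ge0$. This proves (3.5). In particular, $\langle q,u-x\rangle\ge\delta/10$.

Now let $\alpha=\delta/8$, $\beta=\delta\omega^2/64$ and
$$v=(1-\alpha-\beta)u+\alpha\hat u+\beta x\in C.$$
Then $\langle n,v-u\rangle\ge\beta\ge\theta$, and (3.2) with $v_0=x$ gives
$$\langle q,v-u\rangle\ge\beta\delta/20-4\gamma/\theta\ge3\kappa .$$
Take $v'$ from Lemma 3.4 for the flat sample $(\hat u,\hat q)$. Then $\|v'-v\|\le2\kappa$ and $\langle p(v'),v'-\hat u\rangle\ge-\gamma$.

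By the last display, $\langle p(u_r),v'-u_r\rangle\ge0$ for some $r$. Hence $\langle p(v'),v'-u\rangle\ge-\gamma$. Also, (3.5) applies to $u'=v'$. Combining these three bounds with the weights that define $v$, we get
$$2\kappa\ge\langle p(v'),v'-v\rangle\ge\beta\delta/8-\gamma=\delta^{24}/512-\gamma>2\kappa ,$$
a contradiction. □

### 3.2. Two operators

Let $\varphi_l$ be the dual gap of $F_l$, and let $T=F_1+F_2$. A *state* is a tuple $\sigma=(y_1,z_1,y_2,z_2)\in C^4$. Put $g(\sigma)=\|y_1-y_2\|^2$, and call $\sigma$ *terminal* if $g(\sigma)\le\delta^2$.

At *stage* $k$ the active index is $i=1$ for even $k$ and $i=2$ for odd $k$. The other index is denoted by $j$. Put
$$\Delta_k=\Delta+40k\omega,\qquad\eta_k=\delta+2k\omega .$$
Only stages $k\le4/\Delta$ will occur. For these, $\Delta_{k+1}\le2\Delta$ and $\eta_{k+1}\le2\delta$.

A state is *$k$-valid* if the following conditions hold.

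(V1) $g(\sigma)\ge\delta^2/2$, and $\varphi_l(z_l)\le\eta_k$ for $l=1,2$.

(V2) The triple $(y_j,y_i-y_j,z_j)$ is within $2\omega$ of a contact of $F_j$.

(V3) For some $w\in C$ with $\|w-y_j\|^2\le\Delta_k$, the triple $(y_i,w-y_i,z_i)$ is within $3\omega$ of a contact of $F_i$.

For a nonterminal state and $t\in[0,2]$, define an input for a move of $F_i$ by
$$I_t(\sigma)=\big(y_j,\ g(\sigma)-D_t,\ z^t\big),$$
where
$$z^t=z_i+\min\{t,1\}(y_i-z_i),\qquad D_t=\min\{1,2-t\}(\Delta_k+20\omega).$$
This input is $1$-Lipschitz in $t$. The ordinary step is $t=0$. For $t=2$, the point $z^t=y_i$ lies in the ball, so the move is singular.

If the move is regular with output $y^+$, its *successor* $\sigma^+$ is obtained from $\sigma$ by replacing $(y_i,z_i)$ with $(y^+,z^t)$.

**Lemma 3.9.** *Let $\sigma$ be $k$-valid and nonterminal, and assume that $t=0$ or $\varphi_i(y_i)\le\eta_k$. If the move with input $I_t(\sigma)$ is regular, then*
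$$\|y^+-y_i\|^2\le\Delta_k+33\omega ,$$
*and every state within $\omega$ of $\sigma^+$ is $(k+1)$-valid.*

*Proof.* Put $d=y^+-y_i$ and $n^+=y_j-y^+$. By Lemma 3.7,
$$D_t\le2\langle y_j-y_i,d\rangle-\|d\|^2\le D_t+\theta. \tag{3.6}$$
The right inequality can be rewritten as
$$\|d\|^2\le D_t+\theta+2\langle n^+,y_i-y^+\rangle. \tag{3.7}$$
If $t\ge1$, then $z^t=y_i$, so the last term is nonpositive.

If $t<1$, take $w$ from (V3). The left inequality of (3.6) gives
$$2\langle w-y_i,d\rangle\ge D_t+\|d\|^2+2\langle w-y_j,d\rangle\ge D_t-\Delta_k=20\omega .$$
Move the third component of the contact in (V3) toward its first component by the fraction $t$. This yields a contact $(\tilde y,\tilde n,\tilde z)$ within $3\omega$ of $(y_i,w-y_i,z^t)$. It satisfies $\langle\tilde n,y^+-\tilde y\rangle\ge4\omega>\theta+3\omega$.

By Lemma 3.6(i), it follows that $\langle n^+,\tilde y-y^+\rangle\le\theta+3\omega$. Hence $\langle n^+,y_i-y^+\rangle\le\theta+6\omega$. In both cases, (3.7) gives the bound on $\|d\|^2$.

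Now let $\sigma'$ be within $\omega$ of $\sigma^+$. We have $g(\sigma')\ge\delta^2-2\Delta-\theta-4\omega\ge\delta^2/2$, and $\varphi_i(z^t)\le\eta_k$ by convexity. So (V1) holds at stage $k+1$.

At that stage the indices exchange roles. Condition (V2) follows from the contact $(y^+,n^+,z^t)$. Condition (V3) follows from the old (V2) with $w=y_i$, because $\|y_i-y_i'\|^2\le\|d\|^2+2\omega\le\Delta_{k+1}$. □

For a state $\sigma$, put $x=(y_1+y_2)/2$ and
$$\begin{aligned}C_1(\sigma)&=\{v\in C:\langle y_2-y_1,v-x\rangle\ge-\delta^2/8\},\\ C_2(\sigma)&=\{v\in C:\langle y_2-y_1,v-x\rangle\le\delta^2/8\}.\end{aligned}$$
We say that $\sigma$ has *type* $l$ if $\langle T(x),x-v\rangle\le12\sqrt\delta$ for all $v\in C_{3-l}(\sigma)$.

**Lemma 3.10.** (i) *A $k$-valid state with $g(\sigma)\le4\delta^2$ has at least one type. If also $\varphi_l(x)\le9\delta$, then it has type $l$.*

(ii) *If a state of type $1$ and a state of type $2$ are within $2\sqrt\Delta$, then the midpoint $x$ of either satisfies $\operatorname{gap}(x)\le\varepsilon$.*

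*Proof.* (i) Let $(\tilde y,\tilde n,\tilde z)$ be the contact of $F_l$ given by (V2) or (V3). For $v\in C_l(\sigma)$,
$$\langle\tilde n,v-\tilde y\rangle\ge g(\sigma)/2-\delta^2/8-\sqrt{2\Delta}-6\omega>\theta .$$
Lemma 3.6(ii) and $\|x-\tilde y\|\le\delta+3\omega$ give $\langle F_l(v),x-v\rangle\le9\delta$. By Lemma 2.3,
$$\langle F_l(x),x-v\rangle\le6\sqrt\delta,\quad\forall\,v\in C_l(\sigma),\quad l=1,2. \tag{3.8}$$
Suppose that $\sigma$ has no type. Then $\langle T(x),x-\cdot\rangle$ exceeds $12\sqrt\delta$ at a point of $C_1(\sigma)$ and at a point of $C_2(\sigma)$, hence on the segment between them. This segment meets $C_1(\sigma)\cap C_2(\sigma)$, contrary to (3.8).

If $\varphi_l(x)\le9\delta$, then Lemma 2.3 extends (3.8) for this $l$ to all of $C$. So $\sigma$ has type $l$.

(ii) Let $\sigma$ have type $1$ and $\sigma'$ have type $2$. Their affine functions $\langle y_2-y_1,\cdot-x\rangle$ differ on $C$ by at most $6\sqrt\Delta<\delta^2/4$. Hence $C=C_2(\sigma)\cup C_1(\sigma')$. The functions $\langle T(x),x-\cdot\rangle$ and $\langle T(x'),x'-\cdot\rangle$ differ on $C$ by at most $8\sqrt\Delta$. Both gaps are therefore at most $12\sqrt\delta+8\sqrt\Delta\le\varepsilon$. □

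*Proof of Theorem 3.1.* We define *labels* in $\{1,2\}$ recursively.

- A terminal state has label $1$ if it has type $1$, and label $2$ otherwise.
- A nonterminal state at stage $k$ has the label of the move with input $I_0(\sigma)$.
- A singular move of $F_i$ has label $i$. A regular move has the label of its successor at stage $k+1$.

Each regular ordinary step lowers $g$ by at least $\Delta$, so computing the label of a state takes at most $1/\Delta$ moves. By Lemma 3.10(i), a valid terminal state has the type given by its label.

At stage $k$ the algorithm holds one of two configurations.

**(A)** Two $k$-valid states at distance at most $\theta/4$, with different labels.

**(B)** A $k$-valid state and an index $l$, different from its label, with $\varphi_l(y_l)\le\eta_k$.

*Starting and restarting.* Suppose that at stage $k$ we know points $y_l\in C$ with $\varphi_l(y_l)\le\eta_k$ for $l=1,2$. If $\|y_1-y_2\|\le\delta$, their midpoint has gap at most $12\sqrt\delta$ by Lemma 2.3, and we stop. Otherwise the state with $z_l=y_l$ is $k$-valid by Definition 3.5(a), and computing its label gives (B).

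At stage $0$, such points come from Lemma 3.3 with $K=C$, together with Lemma 3.4.

*Advancing.* Suppose that no state of the configuration is terminal. There are three cases.

*Case 1:* (B) *holds with $l=j$.* Make the ordinary move. If it is regular, its successor has the same label and the same $y_j$. By Lemma 3.9, it gives (B) at stage $k+1$. If the move is singular, its output $y$ satisfies $\varphi_i(y)\le\eta_k$ by (3.1). We then restart at stage $k+1$ from $y$ and $y_j$.

*Case 2:* (B) *holds with $l=i$.* The move with input $I_0(\sigma)$ has label $j$, and the one with input $I_2(\sigma)$ has label $i$. Bisection in $t$ gives two inputs within $\theta$ whose moves have different labels.

*Case 3:* (A) *holds with states $\sigma,\sigma'$.* The inputs $I_0(\sigma)$ and $I_0(\sigma')$ are within $\theta$, and their moves have different labels.

In Cases 2 and 3, the move with label $j$ is regular. Let $\sigma^+$ be its successor, which is $(k+1)$-valid by Lemma 3.9.

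- If the other move is singular, Lemma 3.8(ii) gives $\varphi_i(y^+)\le\eta_{k+1}$. Thus $\sigma^+$ gives (B) at stage $k+1$, with $l$ equal to the index that has just moved.
- If the other move is regular, the two successors are within $\omega$ by Lemma 3.8(i), and their labels differ. Every state on the segment between them is $(k+1)$-valid by Lemma 3.9. Bisection on this segment gives (A).

In particular, Case 2 never occurs twice in a row. Since $g$ is convex, its largest value in the configuration does not increase in Case 2, and it drops by at least $\Delta$ in Cases 1 and 3. After at most $2/\Delta+1$ stages we have therefore stopped or reached a terminal state. Including the computation of labels, all stage indices are at most $4/\Delta$, as assumed above.

*Stopping.* Let $\sigma$ be a terminal state of the configuration. In (B), Lemma 3.10(i) shows that $\sigma$ has both types, so Lemma 3.10(ii) applies.

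In (A), let $\sigma'$ be the other state, so that $g(\sigma')\le\delta^2+\theta$. We find a state within $2\sqrt\Delta$ of $\sigma$ whose type is the label of $\sigma'$.

- If $\sigma'$ is terminal, take $\sigma'$.
- If $\sigma'$ is nonterminal and its ordinary move is regular, take the successor. It is terminal, and Lemma 3.9 shows that it is valid and close enough.
- If that move is singular, its output is within $3\delta$ of the midpoint $x'$. By (3.1), $\varphi_i(x')\le5\delta$. So $\sigma'$ has type $i$, which is its label.

By Lemma 3.10(ii), the midpoint of $\sigma$ has gap at most $\varepsilon$.

*Cost.* There are $O(1/\Delta)$ stages, and each computes $O(\log(1/\theta))$ labels. This makes $O(\delta^{-10}\log(1/\delta))$ moves, each costing $O(\delta^{-444})$ evaluations. A terminal label costs two more evaluations. The total is $O(\delta^{-455})=O(\varepsilon^{-910})$. □

**Remark 3.11.** (i) Besides evaluations and arithmetic, the algorithm uses only projections onto, and linear optimization over, known convex subsets of $C$. Exact evaluations are used because the vectors $F_l(u)$ are normalized, however small they are.

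(ii) Pseudo-monotonicity was used only within distance $\delta$ of $C$; compare [14, Remark 3.2(iii)].

(iii) Since $\|x-P_C(x-T(x))\|^2\le\operatorname{gap}(x)$, the theorem also gives a polynomial bound for the natural residual.

## 4. A hard example with three pseudo-monotone operators

We now prove Theorem 3.2. A skew operator and one pseudo-monotone operator can balance each other along an exponentially long curve. With two such curves we obtain an exponentially large square, on which scalar factors encode a fixed point problem. The notation of Section 3 is no longer in force.

*Step 1: the curve.* Let $m$ be large and put $N=2^m-3$. Take orthonormal vectors $e_s$ indexed by the binary strings of length less than $m$. For $k\in\{0,\dots,N+2\}$ with binary digits $k_1,\dots,k_m$, put
$$u_k=\sum_{r:\,k_r=0}e_{k_1\cdots k_{r-1}},\qquad w_k=\sum_{r:\,k_r=1}e_{k_1\cdots k_{r-1}} .$$
Then $\|u_k\|^2+\|w_k\|^2=m$. Also, $\langle u_j,w_k\rangle$ equals $1$ for $j<k$ and $0$ otherwise.

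By Lemma 2.5, we may replace these vectors by vectors in dimension $O(m^3)$, changing their inner products by at most $10^{-3}$. Put
$$z_k=(u_k,w_k),\qquad \mu=\frac1{1000m},\qquad B(u,w)=(-w,u)+\mu(u,w).$$
Then $\langle Bx,x\rangle=\mu\|x\|^2$, $\|z_k\|^2\le2m$, and
$$|\langle Bz_j,z_k\rangle-\operatorname{sign}(k-j)|\le1/200. \tag{4.1}$$

Let $z(\tau)$, for $\tau\in[0,N+2]$, be the piecewise linear interpolation of the $z_k$, and let $C_0$ be their convex hull. Define
$$p_\tau=-Bz(\tau),\qquad\ell_\tau(x)=\langle p_\tau,x-z(\tau)\rangle,\qquad R=\frac1{400\sqrt m}.$$
Then $\|p_\tau\|\le2\sqrt m$, and $p_\tau$ is $4\sqrt m$-Lipschitz in $\tau$. By (4.1), we have $|\ell_\tau|\le2$ and $\ell_0\le0$ on $C_0$.

Let $S(\tau,s)$ be the bilinear interpolation of $\operatorname{sign}(k-j)$, with $\tau$ corresponding to $j$. The function $-S(\cdot,s)$ vanishes at $s$. On $(j,j+1)$ its slope is $(1-\operatorname{dist}(s,[j,j+1]))_+$.

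Suppose that $\|x-z(s)\|\le R$. By (4.1), the function $\tau\mapsto\ell_\tau(x)+S(\tau,s)$ is bounded in absolute value by $0.015$ and is $0.04$-Lipschitz. Consequently $\tau\mapsto\ell_\tau(x)$ is $2$-Lipschitz, and
$$\begin{cases}\ell_\tau(x)\le-1/5&\text{for }\tau\le s-1/2,\\ \partial_\tau\ell_\tau(x)\ge2/5&\text{for almost all }\tau\text{ with }|\tau-s|\le1/2,\\ \ell_\tau(x)\ge1/5&\text{for }\tau\ge s+1/2.\end{cases} \tag{4.2}$$

Let $U$ be the open $R$-neighborhood of $z([0,N])$. For $x\in U$, let $t(x)$ be the least $\tau\ge0$ with $\ell_\tau(x)\ge0$. If $s\le N$ and $\|x-z(s)\|<R$, then $|\ell_s(x)|\le1/200$, so $|t(x)-s|\le1/80$. By (4.2), the function $t$ is locally $5\sqrt m$-Lipschitz on $U$. Moreover, $\ell_{t(x)}(x)=0$ for $x\in U\cap C_0$.

*Step 2: a convex function.* Put $\Lambda=m^4$ and
$$G(x)=\int_0^{N+2}e^{-\Lambda\tau}\ell_\tau(x)_+\,p_\tau\,d\tau,\qquad W(x)=\int_0^{N+2}e^{-\Lambda\tau}\ell_\tau(x)_+\,d\tau .$$
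The operator $G$ is the gradient of the convex function $\frac12\int e^{-\Lambda\tau}\ell_\tau(\cdot)_+^2\,d\tau$. It is $(4m/\Lambda)$-Lipschitz, and $\|G\|\le4\sqrt m/\Lambda$ on $C_0$.

For $x\in U$, the integrands vanish for $\tau<t(x)$. On $[t(x),t(x)+\frac14]$ we have $\ell_\tau(x)\ge\frac25(\tau-t(x))$. Hence
$$W(x)\ge c_1e^{-\Lambda t(x)}\Lambda^{-2}$$
for an absolute constant $c_1>0$.

Since $\ell_\tau(x)$ vanishes for at most one $\tau$, both $W$ and $G$ are continuously differentiable on $U$. Their derivatives are bounded by $2\sqrt m\,e^{-\Lambda t(x)}/\Lambda$ and $4m\,e^{-\Lambda t(x)}/\Lambda$, respectively. Therefore $Q:=G/W$ satisfies
$$\|Q\|\le2\sqrt m,\qquad\|DQ\|=O(m\Lambda)\qquad\text{on }U.$$
For $x\in U\cap C_0$ and $\tau\ge t(x)$, we also have $\ell_\tau(x)\le2(\tau-t(x))$. Thus
$$\|Q(x)-p_{t(x)}\|\le\frac{\Lambda^2}{c_1}\int_0^\infty8\sqrt m\,s^2e^{-\Lambda s}\,ds=O(\sqrt m/\Lambda). \tag{4.3}$$

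*Step 3: the operators.* Let $h$ be a map as in Theorem 2.4. For $t\in\mathbb R^2$, let $\pi(t)$ be the projection of $(t-(1,1))/(N-1)$ onto $[0,1]^2$. Let $f(t)$ be the projection of
$$\frac{N-1}{M_0+1}\big(h(\pi(t))-\pi(t)\big)$$
onto the unit disc. Then $f=(f_1,f_2)$ is $1$-Lipschitz, and
$$f_i(t)\ge0\ \text{ if }t_i\le1,\qquad f_i(t)\le0\ \text{ if }t_i\ge N. \tag{4.4}$$

Let $\chi$ be a $(4/R)$-Lipschitz function with values in $[0,1]$. Choose it equal to $1$ within $R/2$ of $z([0,N])$, and equal to $0$ beyond distance $3R/4$. For $x=(x_1,x_2)$ and $i=1,2$, put
$$a_i(x)=\chi(x_i)\Big(1+\tfrac12\chi(x_{3-i})\,f_i\big(t(x_1),t(x_2)\big)\Big).$$
Here and below, a product with a vanishing factor $\chi$ is zero. Let $C=C_0\times C_0$ and
$$\begin{aligned}F_1(x)&=\big(a_1(x)Q(x_1)+G(x_1),\ 0\big),\\ F_2(x)&=\big(0,\ a_2(x)Q(x_2)+G(x_2)\big),\\ F_3(x)&=(Bx_1,\ Bx_2).\end{aligned}$$
The operators $F_1$ and $F_2$ are positive functions times $(G(x_1),0)$ and $(0,G(x_2))$. So they are pseudo-monotone on the whole space.

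All three operators are $O(m^5)$-Lipschitz and have norm $O(\sqrt m)$ on $C$, whose diameter is $O(\sqrt m)$. Each evaluation requires at most one evaluation of $h$.

*Step 4: approximate solutions give approximate fixed points.* Suppose that $x\in C$ has $\operatorname{gap}(x)\le m^{-3}$. Varying one block at a time gives
$$\langle Bx_i+a_iQ(x_i),x_i-v\rangle\le O(m^{-3}),\quad\forall\,v\in C_0 .$$
If $x_i\notin U$, then $a_i=0$. For $v=z_0$ the left side is then $\mu\|x_i-z_0\|^2-\ell_0(x_i)\ge\mu R^2$. This is impossible for large $m$, since $\mu R^2$ is of order $m^{-2}$.

Hence $x_i\in U$. Put $t_i=t(x_i)$. By (4.3) and $\ell_{t_i}(x_i)=0$,
$$\langle B(x_i-z(t_i)),x_i-v\rangle-(a_i-1)\ell_{t_i}(v)\le O(m^{-3}),\quad\forall\,v\in C_0. \tag{4.5}$$
Taking $v=z(t_i)$ shows that $\|x_i-z(t_i)\|=O(1/m)$. So the first term of (4.5) is $O(m^{-1/2})$ for all $v\in C_0$. Taking $v=z(t_i\pm1)$ and using (4.2), we obtain
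$$a_i\le1+O(m^{-1/2}),\qquad a_i\ge1-O(m^{-1/2})\ \text{ if }t_i\ge1. \tag{4.6}$$

If $t_i\le N$, then $\chi(x_i)=1$ for large $m$. If $t_i>N$, then (4.4) and (4.6) give $\chi(x_i)\ge a_i\ge1-O(m^{-1/2})$. In all cases, therefore,
$$a_i=1+\tfrac12f_i(t_1,t_2)+O(m^{-1/2}).$$
Now (4.6), together with (4.4) when $t_i<1$, gives $\|f(t_1,t_2)\|=O(m^{-1/2})\le1/2$. Thus $s=\pi(t_1,t_2)$ satisfies
$$\|h(s)-s\|\le\frac{M_0+1}{2(N-1)} .$$

Computing $s$ from $x$ needs no evaluation of $h$. By Theorem 2.4, finding such an $x$ takes at least a constant times $2^m$ evaluations in the worst case.

Scaling to (N) turns the accuracy $m^{-3}$ into $c_2m^{-9}$ for an absolute constant $c_2>0$. Given a small $\varepsilon$, take $m=\lfloor(c_2/\varepsilon)^{1/9}\rfloor$. The dimension is then $O(m^3)=O(\varepsilon^{-1/3})$, and Theorem 3.2 follows. □

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

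[2] R. I. Boţ, E. R. Csetnek and P. T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res. **287** (2020), no. 1, 49–60.

[3] X. Chen and X. Deng, *Matching algorithmic bounds for finding a Brouwer fixed point*, J. ACM **55** (2008), no. 3, Art. 13.

[4] W. Cheney and A. A. Goldstein, *Proximity maps for convex sets*, Proc. Amer. Math. Soc. **10** (1959), 448–450.

[5] A. Cutkosky, H. Mehta and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, Proceedings of the 40th International Conference on Machine Learning, 2023.

[6] C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), no. 2, 277–310.

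[7] J. Diakonikolas, C. Daskalakis and M. I. Jordan, *Efficient methods for structured nonconvex-nonconcave min-max optimization*, Proceedings of the 24th International Conference on Artificial Intelligence and Statistics, 2021.

[8] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1961), 305–310.

[9] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Programming **13** (1977), 14–22.

[10] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fix points*, J. Complexity **5** (1989), no. 4, 379–416.

[11] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. **26** (1984), 189–206.

[12] I. V. Konnov, *Combined Relaxation Methods for Variational Inequalities*, Lecture Notes in Econom. and Math. Systems **495**, Springer, Berlin, 2001.

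[13] T. Negishi, *Welfare economics and existence of an equilibrium for a competitive economy*, Metroeconomica **12** (1960), 92–97.

[14] B. Tongnoi, *A modified Tseng's algorithm with extrapolation from the past for pseudo-monotone variational inequalities*, Taiwanese J. Math. **28** (2024), no. 1, 187–210.

[15] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), no. 2, 431–446.

[16] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, Proceedings of the 20th International Conference on Machine Learning, 2003.
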